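# The Minimum Sequence Length for the Vicarious Bayes Learning of Redundant HMMs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hidden Markov models (HMMs) are often trained with more hidden states than the source has. Cutting the training sequences saves computation, and the cut is called *vicarious* when it keeps the asymptotic Bayes generalization error. Yamazaki showed that a vicarious length exists and proposed a necessary length that is logarithmic in the number of states. The present paper shows that redundant models require a polynomial length. Let the learner have $K+1$ states and $M+1$ symbols. For a one-state source, we determine the minimum length exactly. It is $K+1$ when $M=1$. When $M\ge2$ and $K$ is large, it is the least $L$ such that $\sum_{j=1}^M(M+1-j)\binom{L-1}{j}M^j>K$. For sources with memory, we prove a polynomial lower bound. The minimum length is of order $K$ for almost every fixed source with at least $M+3$ states.

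**Keywords:** Bayes Learning, Hidden Markov Models, Generalization Error, Singularities

## 1 Introduction

Models with latent variables, HMMs among them, are standard tools for sequential data. Since the size of the source is unknown in practice, the learner usually has redundant states. The true distribution then corresponds to a singular set of parameters, and the Bayes generalization error is governed by the geometry of this set [9, 13].

Yamazaki [11] asked how far the sequences can be shortened without changing this error (see also [12]). His Theorem 3 obtains a sufficient length from the Noetherian property, with no bound on its value. His Theorem 4 compares the number of equations with the number of parameters and gives the necessary length

$$L_m=\min\{L:(M+1)^{L-1}+M-1\ge (K+1)(K+M)\},\tag{1}$$

which is about $2\log_{M+1}K$.

The closest later results concern identifiability. Allman et al. [1] gave a window length that identifies a generic stationary HMM. Huang et al. [4] made it logarithmic, and Sharan et al. [7] reduced it to $2\lceil\log_{M+1}(K+1)\rceil+1$, which nearly agrees with Eq (1). These results exclude redundant states. The classical equivalence test [6] allows them, but it describes only the set of true parameters. The generalization error also depends on the neighborhood of that set.

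The present paper analyzes this neighborhood. For a fixed source and a growing learner, we raise the necessary length from $\log K$ to a power of $K$. We give a necessary and sufficient length for one-state sources, and the exact order for almost all sources with at least $M+3$ states.

Section 2 recalls the relation between the error and the volume of parameters. Section 3 fixes the model and gives a sufficient length. Section 4 contains the main theorems. Sections 5 and 6 discuss and summarize them, and the Appendix proves the lemmas.

## 2 The Bayes Learning and the Volume of Parameters

Let $q$ be the true distribution, $p(\cdot|w)$ the learner, and $H(w)$ the Kullback divergence from $q$ to $p(\cdot|w)$. The prior $\varphi$ is assumed to be smooth and positive on the compact parameter set. Let $-\lambda$ be the largest pole of $\int H(w)^z\varphi(w)dw$, and let $m$ be its order. This pair gives the asymptotic form

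$$\frac{\lambda}{n}-\frac{m-1}{n\ln n}$$

of the generalization error for $n$ training sequences [9]. Following [11], a feature map is *vicarious* when it preserves $(\lambda,m)$.

We use the following characterization [10, Chapter 7]. As $\varepsilon\to0$,

$$\mathrm{Vol}\{w:H(w)\le\varepsilon^2\}\asymp\varepsilon^{2\lambda}(\ln(1/\varepsilon))^{m-1}.\tag{2}$$

Constants in $\lesssim$ and $\asymp$ may depend on the model sizes, the lengths and $q$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$ with $M$ and the true model fixed.

## 3 Restriction of the Length in HMMs

### 3.1 Model Setting

The setting is that of [11]. The learner has $K+1$ states, the true model has $r=K_0+1\le K+1$ states, and both start from state 1. The parameter $w$ consists of a stochastic transition matrix $A=(a_{ij})$ and a stochastic output matrix $B=(b_{ix})$ on $M+1$ symbols. True values carry an asterisk and are all positive. With $D_x=\mathrm{diag}(b_{\cdot x})$ and $T_x=D_xA$,

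$$p(x_1\cdots x_L|w)=e_1T_{x_1}\cdots T_{x_L}\mathbf 1,$$

where $e_1$ is the first unit row vector and $\mathbf 1$ is the column of ones.

The original length is any $L_0\ge K+K_0+1$. The map $\Phi_L$ keeps the first $L$ symbols, and $\lambda_L$ is the resulting coefficient. Put

$$d_L(w)=\max_{|x|\le L}|p(x|w)-q(x)|,\qquad V_L(\varepsilon)=\mathrm{Vol}\{w:d_L(w)\le\varepsilon\}.$$

Since $q$ is positive, the divergence at length $L$ is comparable to $d_L^2$ wherever either is small. By Eq (2), $\Phi_L$ is vicarious if and only if $V_L\asymp V_{L_0}$. As $V_L$ is non-increasing in $L$, there is a *minimum length* $L^*$ such that $\Phi_L$ is vicarious exactly for $L\ge L^*$.

### 3.2 A Sufficient Length

We first apply the classical argument for the equivalence of automata [6] along analytic arcs.

**Theorem 1** *For every true model, $L^*\le K+K_0+1$.*

**Proof:** Let $L=K+K_0+1$. It suffices to show $d_{L_0}\lesssim d_L$. If this fails, the curve selection lemma [3] gives an analytic arc $w(z)$ on which $d_{L_0}>0$ for $z>0$ and $d_L/d_{L_0}\to0$ as $z\to0$.

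Over $\mathbb R[[z]]$, let $\mathcal M$ be the module generated by the vectors

$$y_x=(e_1,-e_1)(T_{x_1}\oplus T^*_{x_1})\cdots(T_{x_j}\oplus T^*_{x_j})$$

for all words $x$. It is free of rank at most $L+1$, and the matrices $T_x\oplus T_x^*$ act on $\mathcal M/z\mathcal M$. In this quotient, the spans of $\{y_x:|x|\le j\}$ increase strictly until they fill the space. Hence the words of length at most $L$ span the quotient, and they generate $\mathcal M$ by Nakayama's lemma.

Since $y_x\mathbf 1=p(x|w)-q(x)$, no such difference vanishes to a lower order than $d_L$. This is a contradiction. **(End of Proof)**

## 4 The Minimum Length for Redundant HMMs

### 4.1 Redundant States with Similar Outputs

Put $\ell=L-1$ and $K'=K-K_0$. Separate the first $r$ states from the $K'$ extra states:

$$A=\begin{pmatrix}A_0&R\\ C&Z\end{pmatrix}.$$

Write the output probabilities of the $j$th extra state as $b^*_{1y}+\delta_{jy}$ for $1\le y\le M$. Define

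$$\Delta_0=I,\quad\Delta_y=\mathrm{diag}(\delta_{\cdot y}),\quad c_1=\mathbf 1,\quad c_k=C_{\cdot k}-a^*_{1k}\mathbf 1\quad(2\le k\le r).$$

For a word $v=v_1\cdots v_i$ over $\{0,\dots,M\}$ with $1\le i\le\ell$, let

$$\phi_{v,k}=\Delta_{v_1}Z\Delta_{v_2}Z\cdots Z\Delta_{v_i}c_k,\tag{3}$$

where we require $v_i\ne0$ if $k=1$. The *order* of $v$, or of $\phi_{v,k}$, is the number of nonzero letters in $v$. Let $N_j$ count the pairs $(v,k)$ of order $j$. Then $N_j=O(\ell^{j+1})$ for fixed $j$.

**Lemma 1** *Let $s\ge1$ be an integer and $\Sigma_s=\sum_{j<s}(s-j)N_j$. Assume either $\sum_{j<s}N_j\le K'-2M-2$, or $(K_0,M,s)=(0,1,2)$ and $1\le\ell<K$. Then*

$$V_L(\varepsilon)\gtrsim\varepsilon^{r(K+M)}\sum_\rho\rho^{(M-rs)K'+r\Sigma_s},\tag{4}$$

*where $\rho$ runs over the powers of $1/2$ in $[\varepsilon^{1/s},1]$. In particular,*

$$2\lambda_L\le r(K_0+M)+\frac{MK'+r\Sigma_s}{s}.\tag{5}$$

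The proof takes $\delta$ of size $\varepsilon^{1/s}$, so that only terms of order below $s$ impose constraints. Short sequences contain few such terms. Similar balances between orders occur in the analysis of layered neural networks [2].

### 4.2 The Exact Length for a One-State Source

Let $K_0=0$. We drop the index $k$, and $N_j=\binom{\ell}{j}M^j$ for $j\ge1$. Let $F$ be the matrix with columns $\phi_v$, and put

$$S(\ell)=\sum_{j=1}^M(M+1-j)\binom{\ell}{j}M^j.$$

**Lemma 2** *For $K_0=0$,*

$$\varepsilon^{K+M}\lesssim V_L(\varepsilon)\lesssim\varepsilon^M\int\min\{1,\varepsilon^K\det(FF^\top)^{-1/2}\}\,dZ\,d\delta,$$

*where the integral is over a bounded set.*

**Lemma 3** *Let $M\ge2$ and let $K$ be sufficiently large. If $S(\ell)>K$, then $\det(FF^\top)^{-1/2}$ is integrable on bounded sets.*

**Theorem 2** *Let $K_0=0$.*

1. *If $M=1$, then $L^*=K+1$ for every $K$.*
2. *For each $M\ge2$ there is $K_1(M)$ such that, for $K\ge K_1(M)$, the map $\Phi_L$ is vicarious if and only if*

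$$\sum_{j=1}^M(M+1-j)\binom{L-1}{j}M^j>K.\tag{6}$$

*In both cases, $L^*=(M!\,K)^{1/M}/M+O(1)$.*

**Proof:** Let $M\ge2$. If $S(\ell)>K$, Lemmas 2 and 3 give $V_L\asymp\varepsilon^{K+M}$. This also applies to $L_0$, so Eq (6) is sufficient.

For necessity, take the largest $\ell$ with $S(\ell)\le K$, and let $s=M+1$. Then $\Sigma_s=S(\ell)$ and $\sum_{j<s}N_j\le K-M\ell$, so Lemma 1 applies for large $K$. It yields

$$V_L(\varepsilon)\gtrsim\varepsilon^{K+M}\sum_\rho\rho^{S(\ell)-K}\gtrsim\varepsilon^{K+M}\ln(1/\varepsilon).$$

Thus neither this length nor a shorter one is vicarious.

Let $M=1$ and $K\ge1$; the case $K=0$ is trivial. For standard Gaussian $Z$ and $\delta$, Lemma 5 in the Appendix shows that

$$E\,|\det(\delta,Z\delta,\dots,Z^{K-1}\delta)|^{-\theta}\lesssim E\,\|\delta\|^{-\theta K}<\infty\qquad(0<\theta<1).$$

Lemma 2 and $\min(1,x)\le x^\theta$ then give $2\lambda_{L_0}=K+1$. For $1\le\ell<K$, Eq (5) with $s=2$ gives $2\lambda_L\le1+(K+\ell)/2<K+1$. Also $2\lambda_1=1$. Hence $L^*\ge K+1$, and Theorem 1 gives equality. **(End of Proof)**

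For example, with three output symbols, Eq (6) reads $2L(L-1)>K$.

### 4.3 Sources with Memory

Let $f(u)$ be the true probability that the outputs from time 2 on begin with $u$. The Hankel matrix $(f(uv))_{u,v}$ has rank at most $r$.

**Definition 1 (Width)** *The width of the source is the largest $t$ for which there are a prefix-closed set of words indexing independent rows, and a suffix-closed set indexing independent columns, each having at least $t$ maximal nonempty words. Maximality refers to the prefix order and the suffix order, respectively.*

**Lemma 4** *If the width is $t\ge1$, then $2\lambda_{L_0}\ge t(K-3r)$ for large $K$.*

**Theorem 3** *Fix a source of width $t\ge1$, and let $s=\lfloor M/t\rfloor+1$. There is $c>0$ such that, for all large $K$,*

$$cK^{1/s}\le L^*\le K+K_0+1.$$

*The width is positive unless $x_2,x_3,\dots$ are independent and identically distributed. For almost every true parameter, it is at least $\min(K_0,M)$. If $K_0\ge M+2$, it is at least $M+1$ for almost every true parameter, and then $L^*=\Theta(K)$.*

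**Proof:** We have $\Sigma_s=O(\ell^s)$ and $M/s<t$. If $\ell\le cK^{1/s}$ with $c$ small, Lemma 1 applies, and the right-hand side of Eq (5) is less than $t(K-3r)$ for large $K$. Lemma 4 and Theorem 1 prove the two bounds.

Suppose that all one-letter rows, or all one-letter columns, are multiples of the row or column of the empty word. Then $f$ is the product of its one-letter values. This proves the claim on positivity.

For almost every true parameter, the vectors $e_1(A^*)^j$ with $j\ge1$ span the state space, and so do the vectors $(A^*)^jb^*_{\cdot1}$. Indeed, the relevant determinants are nonzero for a cyclic permutation matrix and a unit vector. It is therefore enough to check the independence of forward and backward vectors.

The forward vectors $e_1$ and $e_1A^*D^*_x$ for $x\le t$ are generically independent when $t\le\min(K_0,M+1)$. The backward vectors $\mathbf 1$ and $b^*_{\cdot x}$ for $x\le t$ are generically independent when $t\le\min(K_0,M)$.

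If $K_0\ge M+2$, use the columns $\emptyset,1,\dots,M,11,21$, of which $M+1$ are maximal. Their backward vectors are $\mathbf 1,b^*_{\cdot1},\dots,b^*_{\cdot M},D_1^*g,D_2^*g$, where $g=A^*b^*_{\cdot1}$. The pair $(B^*,g)$ ranges over a set with nonempty interior. The $i$th entries of these vectors are $M+3\le r$ linearly independent functions of $(b^*_{i\cdot},g_i)$, so the vectors are generically independent. **(End of Proof)**

## 5 Discussions

Suppose that $K_0=0$ or that the width is positive. We have shown that $\lambda_{L_0}$ grows at least linearly in $K$. If $L=K^{o(1)}$, Eq (5) gives $\limsup 2\lambda_L/K\le M/s$ for every fixed $s$. Therefore

$$\lambda_L/\lambda_{L_0}\to0\qquad(K\to\infty).$$

This applies to $L_m$ and to the logarithmic windows of [4, 7]. At these lengths, the leading term of the error is a vanishing fraction of the original one. This matters for the cross-validation proposed in [11], because the truncated error understates the cost of redundant states.

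For small $K$, counting parameters can also overestimate the length. When $(K,K_0,M)=(1,0,1)$, Theorem 2 gives $L^*=2$, whereas $L_m=3$. Thus Eq (1) is not always a necessary length when $K_0<K$.

Two points are left open. We have not computed $K_1(M)$, and the exponents in Theorem 3 are not shown to meet for $1\le K_0\le M+1$.

## 6 Conclusion

The vicarious Bayes learning of redundant HMMs needs sequences whose length is polynomial in the number of states. We determined the minimum length for large learners of a one-state source. We also proved that it is linear for almost every fixed source with at least $M+3$ states.

## Appendix

### Proof of Lemma 1

*Step 1: conditions for a small error.* Suppose that the first $r$ rows of $B$ and columns $2,\dots,r$ of $A_0$ are within $\varepsilon$ of their true values. These are $r(K_0+M)$ coordinates. Suppose also that $\|R\phi_{v,k}\|\lesssim\varepsilon$ for all $(v,k)$. We claim that $d_L\lesssim\varepsilon$.

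We may set those coordinates to their true values. Let $\Lambda$ be the $(K+1)\times r$ matrix whose first $r$ rows form the identity and whose other rows equal $e_1$. The matrix

$$T_x\Lambda-\Lambda T_x^*=D_x(A\Lambda-\Lambda A^*)+(D_x\Lambda-\Lambda D_x^*)A^*$$

vanishes on the first $r$ rows. On the other rows, its columns are bounded combinations of the $\phi_{v,k}$ with $|v|=1$. Moreover,

$$p(x|w)-q(x)=\sum_ie_1T_{x_1}\cdots T_{x_{i-1}}(T_{x_i}\Lambda-\Lambda T^*_{x_i})T^*_{x_{i+1}}\cdots T^*_{x_L}\mathbf 1.$$

Split each learner path at its last visit to the first $r$ states, and expand the remaining output matrices in $\Delta_0,\dots,\Delta_M$. Each term becomes a bounded combination of entries of the $R\phi_{v,k}$. This proves the claim.

*Step 2: a base point.* We choose $(Z,\delta,c_2,\dots,c_r)$ so that the vectors of order below $s$ are independent and orthogonal to $\mathbf 1$. In the second case of the lemma, these vectors are $\delta,\dots,Z^{\ell-1}\delta$, and the choice is immediate.

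In the first case, take $\delta$ with zero column sums such that any $M+1$ rows of $(\mathbf 1,\delta)$ are independent. We prescribe the vectors $c_k$ ($k\ge2$) and $Z\phi_{v,k}$ successively. Let $g$ be the next one, and let $V$ be the span of the vectors of order below $s$ constructed so far.

Choose $\dim V$ coordinates onto which $V$ projects injectively. Outside them, choose two disjoint sets $J,J'$ of $M+1$ coordinates. Set $g=1$ on $J$ and $g=0$ outside $J\cup J'$, and determine $g$ on $J'$ by $\sum_jg_j(1,\delta_{j\cdot})=0$. Then $\Delta_0g,\dots,\Delta_Mg$ are orthogonal to $\mathbf 1$ and independent modulo $V$. Because its prescribed arguments are independent, a matrix $Z$ with these values exists.

Now replace $(Z,\delta,c_k)$, $k\ge2$, by $(\eta\mathbf 1\mathbf 1^\top+\eta^2Z,\eta\delta,\eta c_k)$. This only rescales the vectors of order below $s$. For small $\eta>0$, all probabilities of the extra states are positive.

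*Step 3: the volume.* Let $(Z,\hat\delta,c_k)$ range over a small neighborhood of the base point, and write $\hat\phi$ for the vectors in Eq (3). Those of order below $s$ stay uniformly independent and are annihilated by a row vector close to $\eta\mathbf 1^\top$. Hence the matrices $\hat R$ near $\eta\mathbf 1\mathbf 1^\top$ that satisfy $\|\hat R\hat\phi\|\le\rho^{s-j}$ for each order $j<s$ have volume $\gtrsim\rho^{r\Sigma_s}$.

Put $\delta=\rho\hat\delta$ and $R=\varepsilon\rho^{-s}\hat R$. These parameters are admissible and satisfy Step 1. Their volume is

$$\gtrsim\varepsilon^{r(K_0+M)}(\varepsilon\rho^{-s})^{rK'}\rho^{MK'+r\Sigma_s}.$$

Different powers of $1/2$ give disjoint ranges of $\delta$, which proves Eq (4). The smallest $\rho$ gives Eq (5). **(End of Proof)**

### Proof of Lemma 2

The lower bound follows by taking $R$ and $b_{1\cdot}-b^*_{1\cdot}$ of size $\varepsilon$. This is the usual construction with almost unreachable states (cf. [13]).

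Conversely, let $d_L\le\varepsilon$. Then $b_{1\cdot}$ is within $\varepsilon$ of $b^*_{1\cdot}$, and replacing it by $b^*_{1\cdot}$ changes probabilities by $\lesssim\varepsilon$. For a word $v$ in Eq (3), consider the expectation of

$$\prod_{i:v_i\ne0}\big(1[x_{i+1}=v_i]-b^*_{1v_i}\big).$$

It vanishes under $q$, so its absolute value under the learner is $\lesssim\varepsilon$. Paths ending in state 1 contribute zero. Splitting the other paths at their last visit to state 1 expresses the expectation as $R\phi_v$ plus a bounded combination of the $R\phi_{v'}$ for proper suffixes $v'$. By induction on the length, $\|RF\|\lesssim\varepsilon$. Integration over $R$ and $b_{1\cdot}$ proves the upper bound. **(End of Proof)**

### Two Gaussian Estimates

We write $\mathrm{vol}(x_1,\dots,x_p)$ for the square root of the Gram determinant, and $\mathrm{vol}(\cdots|V)$ for the same quantity after projection to $V^\perp$. It is the product of the distances of the vectors from the span of $V$ and their predecessors.

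On bounded sets, Lebesgue measure is dominated by a multiple of Gaussian measure. We expose a Gaussian matrix $Z$ one vector at a time, as in the tridiagonal reduction of random matrices [8]. Suppose that $x$ is determined by the past and has distance $\omega$ from the span of the earlier arguments. Then $Zx$ is a known vector plus $\omega g$, where $g$ is a fresh standard Gaussian vector.

**Lemma 5** *Let $Z$ be known on a subspace $V_0$. On $V_0^\perp$, let it be a known map plus a standard Gaussian map into a subspace $\mathcal E$. From known vectors $x_1,\dots,x_p$, grow chains of non-increasing lengths by the rule $x\mapsto Zx+(\text{a known vector})$, round by round in the order $1,\dots,p$.*

*Let $d_i$ be the distance of the $i$th new vector from a subspace $W_i$ determined by the past. Assume that $W_i$ contains $V_0$, all $x_h$, and all earlier new vectors that have a successor. Give the new vectors exponents $\theta_i\ge0$. Let $\Theta_i$ be the sum of the exponents from the $i$th new vector to the end of its chain, and let $\Theta^{(h)}$ be their sum over chain $h$.*

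*If $\Theta_i<\dim(\mathcal E\cap W_i^\perp)$ for all $i$, then*

$$E\prod_id_i^{-\theta_i}\lesssim\prod_h\omega_h^{-\Theta^{(h)}},\qquad\omega_h=\mathrm{dist}\big(x_h,V_0+\mathrm{span}(x_1,\dots,x_{h-1})\big).$$

**Proof:** Write $d_i=\omega\zeta_i$, where $\omega$ is the distance of the parent vector from the span of $V_0$ and the arguments used before it. If the parent is $x_h$, then $\omega=\omega_h$. If it is the new vector $i'$, those arguments lie in $W_{i'}$, so $\omega\ge d_{i'}$. Consequently,

$$\prod_id_i^{\theta_i}\ge\prod_h\omega_h^{\Theta^{(h)}}\prod_i\zeta_i^{\Theta_i}.$$

Given the past, $\zeta_i$ is at least the norm of a shifted standard Gaussian vector in $\mathcal E\cap W_i^\perp$. Its moment of order $-\Theta_i$ is therefore uniformly bounded. Integrate from the last vector backwards. **(End of Proof)**

**Lemma 6** *Let $U$ be a $K\times M$ matrix, $\Delta_y=\mathrm{diag}(U_{\cdot y})$, and $K''=K-p-(M+1)k>M$. Let $\tau$ be the minimum volume of the columns of $(\mathbf 1,U)$ restricted to a set of $K''$ rows.*

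1. *For a standard Gaussian $g$, uniformly in vectors $z_y$ and in subspaces $V$ of dimension at most $p$,*
$$E\,\mathrm{vol}(g,\Delta_1g+z_1,\dots,\Delta_Mg+z_M|V)^{-k/2}\lesssim\tau^{-k/2}.$$
2. *If $U$ is a uniformly random orthonormal frame, then $E\tau^{-\theta}<\infty$ for $0\le\theta<K''-M$.*

**Proof:** Choose the rows $I$ of a largest maximal minor of a basis of $V$. By Cramer's rule, $V$ is the kernel of a map $x\mapsto x_{I^c}-Qx_I$, where the entries of $Q$ are bounded by 1. Apply this map to the $M+1$ columns. The volume in question is $\gtrsim$ the absolute value of each maximal minor of the resulting matrix.

By the Cauchy–Binet formula, we can greedily choose $k$ disjoint sets $J\subset I^c$ of size $M+1$ with $|\det(\mathbf 1,U)_J|\gtrsim\tau$. Given $g_I$, the corresponding minors are independent. Each is multi-affine in $g_J$, with top coefficient $\det(\mathbf 1,U)_J$.

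For a standard Gaussian scalar $x$, we have $E|ax+b|^{-1/2}\lesssim|a|^{-1/2}$. Iterating this inequality bounds the moment of order $-1/2$ of each minor by a multiple of $\tau^{-1/2}$. Multiplying the $k$ bounds proves part 1.

For part 2, a standard Gaussian $K\times M$ matrix has the form $UG$, where the $M\times M$ matrix $G$ is independent of $U$. On a fixed set of $K''$ rows, the volume of $(\mathbf 1,UG)$ is $|\det G|$ times that of $(\mathbf 1,U)$. It is also $\sqrt{K''}$ times a product of independent chi variables with $K''-1,\dots,K''-M$ degrees of freedom. The required negative moment is thus finite for each of the finitely many sets of rows. **(End of Proof)**

### Proof of Lemma 3

Adding columns does not decrease $\det(FF^\top)$, so we take the least $\ell$ with $S(\ell)>K$. Then $K=N_M+O(\ell^{M-1})$. All words below have length at most $\ell$ and end in a nonzero letter.

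*Step 1: choice of columns.* A *head* is a word $h$ that begins with a nonzero letter. Its *chain* is $h,0h,00h,\dots$. The *trunk* consists of all words of order below $M$, together with the chains of the heads of order $M$ and length at most $\ell^{1-1/M}$. It is suffix-closed and has $o(K)$ words and $o(K/\ell)$ heads. Let $\mathcal B$ be the set of trunk words shorter than $\ell$.

Start with all words of order at most $M$ and the two chains of $1^{M+1}$ and $21^M$. Adjust this set to exactly $K+1$ words.

- If it is too small, add words $1v$, where $v\in\mathcal B$ has order $M$ and uses only 0 and 1. The number of such $v$ is of order $\ell^{M-1+1/M}$.
- If it is too large, delete non-trunk words of order $M$ that contain every nonzero letter once, starting from the ends of their chains. The number of such words is of order $\ell^M$.

Only $O(\ell^{M-1})$ changes are needed, so this is possible.

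Give mass $1/2$ to the last words of the two added chains, and mass 1 to the other chosen words. Omitting either of these last words gives a maximal minor of $F$. Let $X$ be the geometric mean of the absolute values of the two minors. Then $\det(FF^\top)^{1/2}\ge X$.

The function $X$ is homogeneous in $\delta_{\cdot y}$. Its degree $\kappa_y$ is the number of occurrences of $y$, weighted by mass. We claim that

$$\kappa_y\le K-\ell\quad(y\ge2),\qquad\sum_y\kappa_y<MK.\tag{7}$$

Words of order $j\le M$ contain $y$ on average $j/M$ times. Deleted words contain it once, and the chosen words of order $M+1$ contain $y\ge2$ at most once. The total mass is $K$, and the words of order 1 alone give a deficit $(M-1)\ell$. This proves the first inequality.

The difference $\sum_y\kappa_y-MK$ equals the mass of order $M+1$ minus $\sum_{j<M}(M-j)N_j$. If nothing was deleted, this is $K-S(\ell)<0$. Otherwise it is less than $2\ell-(M-1)M\ell\le0$.

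*Step 2: singular values of $\delta$.* Replacing $\delta$ by $\delta O$, with $O$ orthogonal, multiplies each block of $F$ with fixed positions of nonzero letters by a tensor power of $O$. This preserves $FF^\top$. We may therefore write $\delta=U\,\mathrm{diag}(\sigma_1,\dots,\sigma_M)$ with $\sigma_1\ge\dots\ge\sigma_M$. Under Lebesgue measure, $U$ is a uniform frame, and the singular values have density proportional to

$$\prod_y\sigma_y^{K-M}\prod_{y<y'}(\sigma_y^2-\sigma_{y'}^2)\le\prod_y\sigma_y^{K+M-2y}$$

(see [5]). The integral of $\prod_y\sigma_y^{-\kappa_y}$ converges if $\sum_{y\ge j}(K+M-2y+1-\kappa_y)>0$ for every $j$. By Eq (7), each term with $y\ge2$ is positive, and the full sum is $MK-\sum_y\kappa_y>0$.

It remains to prove $E[X^{-1};\|Z\|\le C_0]<\infty$ for any constant $C_0$, where $\delta=U$ and $Z$ is standard Gaussian.

*Step 3: exposing the trunk.* List $\mathcal B$ as $v_1,v_2,\dots$ in breadth-first order, where the children of $v$ are $0v,1v,\dots,Mv$ in this order. Apply the Gram–Schmidt process to the $\phi_{v_i}$. Let $\beta_i$ be the successive distances, and let $g_i$ be the image under $Z$ of the $i$th orthonormal vector. Each $g_i$ is standard Gaussian given the past, and

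$$\phi_{0v_i}\in\beta_ig_i+\mathrm{span}(g_1,\dots,g_{i-1}),\qquad\phi_{yv_i}=\Delta_y\phi_{0v_i}.\tag{8}$$

Consider the list

$$\phi_1,\dots,\phi_M;\quad g_1,\phi_{1v_1},\dots,\phi_{Mv_1};\quad g_2,\phi_{1v_2},\dots,\phi_{Mv_2};\quad\dots\tag{9}$$

It has $o(K)$ members and includes the vectors of all chosen heads. Let $\gamma_i$ and $\nu_h$ be the distances of $g_i$ and $\phi_h$ from the spans of their predecessors in this list. Put $\nu_{0v_i}=\beta_i\gamma_i$. Then $\nu_y=1$ for one-letter words, and Eq (8) gives

$$\beta_i\ge\nu_{v_i}.\tag{10}$$

By induction with Lemma 6, all these distances are almost surely positive. We enlarge the event $\|Z\|\le C_0$ to the event that all $\|g_i\|\le C_0$. On it, the vectors in Eq (9) and all these distances are bounded.

*Step 4: the remaining chains.* Let $\mathcal H$ be the set of chosen heads outside the trunk. Order it by decreasing mass $l_h$ of the chosen part of the chain. The two added chains are strictly the longest, so their last words are generated last.

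Apply Lemma 5 with $V_0=\mathrm{span}\{\phi_v:v\in\mathcal B\}$ and with the masses as exponents. Measure each new vector from the span of the trunk, of $\mathcal H$, and of the earlier new vectors of mass 1. If this span has codimension $j$, then $j-1$ words of mass 1 remain, so $\Theta_i\le j-1/2$. Hence, given $U$ and the $g_i$, the expectation $\bar X$ of $X^{-1}$ satisfies

$$\bar X\lesssim\mathrm{vol}(\phi_v:v\in\text{trunk}\cup\mathcal H)^{-1}\prod_{h\in\mathcal H}\omega_h^{-(l_h-1)}.\tag{11}$$

Let $\Gamma$ be the product of all $\gamma_i$ and of the $\nu_h$ for trunk heads. By Eq (8), the volume in Eq (11) is at least $\Gamma\prod_i\beta_i\prod_{\mathcal H}\nu_h$. Also, $V_0$ lies in the span of the $g_i$ and the trunk heads, whose joint volume is bounded. For every initial segment $\mathcal H'$ of $\mathcal H$, it follows that

$$\prod_{\mathcal H'}\omega_h=\mathrm{vol}(\phi_h:h\in\mathcal H'\,|\,V_0)\gtrsim\Gamma\prod_{\mathcal H'}\nu_h.$$

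The $l_h$ are non-increasing and at most $\ell$. Summation by parts in the exponents therefore gives

$$\bar X\lesssim\Gamma^{-\ell}\prod_i\beta_i^{-1}\prod_{\mathcal H}\nu_h^{-l_h}.\tag{12}$$

*Step 5: integration over the trunk.* Consider the tree formed by the one-letter words and all $xv_i$, $0\le x\le M$. Give its words the following weights.

| Word $u$ | Weight $\mu(u)$ |
|---|---|
| $0v_i$ | $1$ |
| trunk head | $\ell+1$ |
| other head of order $M$ | number of words in its full chain |
| head of order $M+1$ and length $M+1$ | $\ell$ |
| other head of order $M+1$ | $1$ |

Since the distances are bounded, Eqs (10) and (12) imply

$$\bar X\lesssim\prod_i\gamma_i^{-\ell}\prod_u\nu_u^{-\mu(u)}.$$

The tree and its weights are unchanged when nonzero letters are replaced by other nonzero letters. Thus the subtrees at $1v_i,\dots,Mv_i$ have a common total weight $\mu_i^1$. Let $\mu_i^0$ be the weight of the subtree at $0v_i$. The total weight is $K+o(K)$, and all but $o(K)$ comes from the third row of the table. Uniformly in $i$,

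$$\mu_i^0\le K/M+o(K),\qquad\mu_i^1=o(K),\qquad\sum_i\mu_i^1\le(1-1/M)K+o(K).\tag{13}$$

The first bound uses symmetry in the last letter. The second holds because only $O(\ell^{M-1})$ words of order $M$ have a given suffix of order at least 2. The third follows from $M\sum_i\mu_i^1=\sum_u\mu(u)(\mathrm{order}(u)-1)$.

Put $\xi_i=\gamma_i\prod_{y=1}^M(\nu_{yv_i}/\beta_i)$. Applying Eq (10) along the tree, and using $\gamma_i\le C_0$, we obtain

$$\bar X\lesssim\prod_i\gamma_i^{-(\mu_i^0+\ell)}\xi_i^{-\mu_i^1}.$$

We now drop the restriction on the $g_i$. By Eq (8), $\xi_i$ is a volume of the form in Lemma 6. Take $p$ to be the length of the list (9) and $k=\lceil6\max_i\mu_i^1\rceil$, so that $K''=K-o(K)$. Lemma 6 and Jensen's inequality give $E[\xi_i^{-3\mu_i^1}|\text{past}]\lesssim\tau^{-3\mu_i^1}$.

Given the past, $\gamma_i$ is a chi variable with $K-o(K)$ degrees of freedom, while $\frac32(\mu_i^0+\ell)\le\frac34K+o(K)$. By Hölder's inequality, the $i$th factor has conditional expectation $\lesssim\tau^{-\mu_i^1}$. Backward integration leaves $E\tau^{-\sum_i\mu_i^1}$. This is finite for large $K$ by Eq (13) and part 2 of Lemma 6. **(End of Proof)**

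### Proof of Lemma 4

For output words, put

$$\alpha_u=e_1AD_{u_1}\cdots AD_{u_i},\qquad\psi_v=T_{v_1}\cdots T_{v_j}\mathbf 1.$$

For $j\ge1$, the number $\alpha_uA^j\psi_v$ is a marginal probability of the first $|u|+|v|+j$ outputs.

Take sets $\mathcal P$ and $\mathcal S$ as in Definition 1, each with exactly $t$ maximal words. Each has at most $r$ words, all shorter than $r$. Their independence is witnessed by finite Hankel blocks that do not depend on $K$. For large $K$ and small $\varepsilon$, the event $d_{L_0}\le\varepsilon$ therefore forces the smallest singular values of $(\alpha_u)_{\mathcal P}$ and $(\psi_v)_{\mathcal S}$ to be $\gtrsim1$.

Fix $B$, and give $A$ the standard Gaussian law conditioned on $A\mathbf 1=\mathbf 1$. Expose $\alpha_uA$ and $A\psi_v$ for the non-maximal words, by increasing length. This determines all $\alpha_u$ on $\mathcal P$ and all $\psi_v$ on $\mathcal S$. We keep only the outcomes that satisfy the above bounds on singular values. We use the following notation.

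- $V_0$ is the span of the exposed arguments $\psi_v$, including $\mathbf 1$.
- $P$ is the orthogonal projection onto the span of the $\alpha_u^\top$, $u\in\mathcal P$.
- $Y$ has $t$ orthonormal rows, which span the orthogonal complement of the exposed $\alpha_u$ within $\mathrm{span}\{\alpha_u:u\in\mathcal P\}$.

Conditionally, $YA$ and $(I-P)A$ are independent. On $V_0^\perp$, each is a shifted standard Gaussian map.

Let $v\in\mathcal S$ be maximal, and put $N=K-3r$. For $1\le j\le N$, the true marginal probabilities determine a known vector $z_{j,v}$ such that $\|PA^j\psi_v-z_{j,v}\|\lesssim\varepsilon$ on our event. Define

$$x_{0,v}=\psi_v,\qquad x_{j+1,v}=(I-P)Ax_{j,v}+z_{j+1,v}.$$

These vectors are independent of $YA$. On our event $A$ is stochastic, and induction gives

$$\|x_{j,v}-A^j\psi_v\|\lesssim\varepsilon,\qquad\|YAx_{j,v}-Yz_{j+1,v}\|\lesssim\varepsilon.$$

List the first $N$ vectors, round by round, as $x_1,\dots,x_N$. Integration over the $t$ rows of $YA$ bounds the conditional probability of the event by a multiple of

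$$\varepsilon^{tN}\,\mathrm{vol}(x_1,\dots,x_N|V_0)^{-t}.$$

Apply Lemma 5 to $(I-P)A$, with every exponent equal to $t$. The successive distances of the first $t$ vectors are $\gtrsim1$. For $x_i$ with $i>t$, the accumulated exponent is at most $N-i+t\le K-2r-i$, while the available dimension is at least $K+2-2r-i$. The negative moment of the volume is thus bounded.

Integrating over the exposed data and $B$ gives $V_{L_0}(\varepsilon)\lesssim\varepsilon^{tN}$, and Eq (2) completes the proof. **(End of Proof)**

## References

[1] E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37(6A):3099–3132, 2009.

[2] M. Aoyagi and S. Watanabe. Resolution of singularities and the generalization error with Bayesian estimation for layered neural network. *IEICE Transactions*, J88-D-II(10):2112–2124, 2005.

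[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] Q. Huang, R. Ge, S. Kakade, and M. Dahleh. Minimal realization problems for hidden Markov models. arXiv:1411.3698, 2014.

[5] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[6] A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

[7] V. Sharan, S. Kakade, P. Liang, and G. Valiant. Learning overcomplete HMMs. *Advances in Neural Information Processing Systems 30*, 2017.

[8] H. F. Trotter. Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegö. *Advances in Mathematics*, 54:67–82, 1984.

[9] S. Watanabe. Algebraic analysis for nonidentifiable learning machines. *Neural Computation*, 13(4):899–933, 2001.

[10] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

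[11] K. Yamazaki. Vicarious Bayes learning and its application to HMMs. *Technical Report on Information-Based Induction Sciences (IBIS2009)*, 2009.

[12] K. Yamazaki. 代理ベイズ学習に基づくHMMのためのデータ系列長. *IEICE Technical Report*, 109(363), NC2009-77, 37–42, 2010.

[13] K. Yamazaki and S. Watanabe. Algebraic geometry and stochastic complexity of hidden Markov models. *Neurocomputing*, 69(1–3):62–84, 2005.
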